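# THE PRICE OF DEPTH IN ONLINE EXPERT ROUTING WITH POOLED COMPUTE BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price-based mixture-of-experts routers are usually analyzed as if each layer drew its scores from an exogenous distribution. In a deep network, routing at one layer changes the scores at later layers. We study this problem for a frozen network with bounded scores, i.i.d. inputs, and a router that observes only scores. Error is the largest constraint violation or per-layer score shortfall, measured in hindsight on the realized scores. For $L$ layers, $N$ forward passes and a fixed number of experts, we give a router with expected error $\tilde O((L/N)^{1/3})$ under per-layer compute budgets and $\tilde O((L^2/N)^{1/3})$ under one global budget. No smoothness or monotonicity is assumed. Two-expert constructions show that both rates are minimax optimal up to logarithms when $C\log^2N\le L\le N^{1/5}$. If odd and even layers instead have separate pooled budgets, every router has worst-case error $\Omega(1/\log N)$ once $L\ge C\log N$, even though good prices exist. Thus one cross-layer budget can be learned at polynomial cost, while two can require exponentially many passes in the depth.

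## 1 INTRODUCTION AND CONTRIBUTION

Mixture-of-experts (MoE) models send each token to a few of many experts (Shazeer et al., 2017), and they increasingly use prices to keep those experts evenly loaded (Wang et al., 2024; Han & Zhong, 2025). The stochastic online linear programming (SOLP) framework of Anonymous (2026) derives such prices from a linear program (LP). For stationary scores, it bounds score shortfall and constraint violation by $O(1/\sqrt N)$ after $N$ updates. Its largest empirical gains come from sharing one compute budget across all layers.

Even with frozen weights and i.i.d. data, however, stationarity is automatic only at the first layer. Changing a price changes the hidden states, and hence the allocation problem that later layers face. A shared budget closes a feedback loop, since consumption in late layers changes the price paid in early ones. Total compute need not even decrease as its price rises.

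We ask what guarantee survives in a deep network, and which budgets can be shared across depth at reasonable cost. For frozen networks with bounded scores and i.i.d. inputs, observed only through their scores, we prove the following.

- **A guarantee for arbitrary deep networks** (Section 4 and Theorem 2): If each budget covers consecutive layers, a causal router achieves error $\tilde O(N^{-1/3})$ with polynomial dependence on depth. Its updates use only load counts.
- **The cost of depth and of pooling** (Theorem 3): In two-expert settings with $C\log^2N\le L\le N^{1/5}$, the minimax worst-layer error is $\tilde\Theta((L/N)^{1/3})$ for per-layer budgets and $\tilde\Theta((L^2/N)^{1/3})$ for a global budget. No router can guarantee $\mathrm{poly}(L)/\sqrt N$.
- **An exponential barrier at two budgets** (Theorem 4): With two interleaved budgets, worst-case error remains $\Omega(1/\log N)$ until $N$ is exponential in $L$.

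The lower bounds share one mechanism. Load balancing forces three suitably designed layers to double a population average. A deep network can therefore magnify a statistically invisible bias until nearly every token's route depends on it.

We next place these results among related work.

**Prices for a single layer.** Han & Zhong (2025) prove logarithmic regret for a strongly convex dual objective of one layer. Threshold and quantile routers estimate prices directly (Sun et al., 2026; Neitemeier et al., 2026). SOLP allows distribution drift at an additive cost, which leaves the drift caused by the router itself to be bounded. Mouzouni (2026) compares per-layer and coupled equilibria of a congestion model under a contraction condition. We know of no earlier minimax analysis of online routing with cross-layer score dependence.

**Exogenous vs. endogenous allocation.** Our inner routine is SOLP's dual update, with a standard analysis (Zinkevich, 2003; Balseiro et al., 2023). Learning prices and then freezing them goes back to Devanur & Hayes (2009). Lee et al. (2023) and Chen (2026) study allocation with controlled Markov states, and Chai (2026) studies quadratic interaction costs. Their benchmarks differ from ours. We keep SOLP's hindsight LP on the realized scores, which makes our goal a constrained analogue of performative stability (Perdomo et al., 2020).

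**Lower-bound tools.** We adapt approximate agreement (Dolev et al., 1986), digit extraction in equilibrium reductions (Daskalakis et al., 2009), and the combination locks familiar from reinforcement learning. Theorem 4 uses a hidden path in the manner of Hirsch et al. (1989), randomized in the manner of Aldous (1983). Exponential growth of sampling noise also appears in mean-field games (Yardim et al., 2024). Our contribution is to make the routing constraints themselves enforce these constructions.

## 2 Deep Mixture-of-Experts Networks and Endogenous Scores

There are $L$ layers, each with $E\ge2$ experts. A token's assignment at a layer lies in
$$\mathcal X=\{x\in\{0,1\}^E:\ k_{\min}\le\mathbf 1^\top x\le k_{\max}\}.$$
We write $k=k_{\max}\ge1$ and fix a target $k_{\rm tar}\in[k_{\min},k_{\max}]$.

**The network.** A network consists of an input distribution and arbitrary measurable maps $f_1,\dots,f_L$. Each of $N$ rounds is one forward pass on an independent input $\xi$. For $l=1,\dots,L$, the router observes
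$$c_l=f_l(\xi,x_1,\dots,x_{l-1})\in[0,1]^E$$
and then chooses $x_l\in\mathcal X$. It knows $N$ and the constraints, may randomize, and remembers all past scores. It is given neither $\xi$ nor the maps $f_l$. We write $\langle\cdot\rangle$ for the average over the $N$ rounds.

**Sequences and batches.** For readability, a round contains one token. The upper bounds also hold when a round contains many tokens, whose scores may depend on all of that round's assignments at earlier layers. This covers attention over a given text. One uses the same prices for all tokens in a round and replaces each per-token quantity in Appendix A by its mean over those tokens.

## 3 Constraint Notation and Taxonomy of Budgets

Let $\mathcal P$ be a partition of the layers into *pools*, each with its own compute budget. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The balance and budget constraints require that
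$$\mathrm{Imb}_l=\|\Pi\langle x_l\rangle\|_1,\qquad \mathrm{Exc}_P=\frac1{|P|}\sum_{l\in P}\langle\mathbf 1^\top x_l\rangle-k_{\rm tar}$$
vanish for every layer $l$ and pool $P$. Budgets are equalities, as in Section 3 of the SOLP paper. We call $\mathcal P$ *contiguous* if each pool is an interval, and set $S=\sum_{P}|P|^2$.

Table 1: Expected worst-layer error for fixed $E$. Lower bounds hold in the two-expert settings and depth ranges of Theorems 3 and 4.

| Pools | SOLP methods | Upper bound | Lower bound |
|---|---|---|---|
| Single layers | `TopK-OLP`, `VarK-Layer` | $\tilde O((L/N)^{1/3})$ | $\tilde\Omega((L/N)^{1/3})$ |
| All layers | `VarK-Global` | $\tilde O((L^2/N)^{1/3})$ | $\tilde\Omega((L^2/N)^{1/3})$ |
| Odd layers, even layers | none | $O(1)$ | $\Omega(1/\log N)$ |

## 4 The Routing LP, Dual Objective and the Bisection Algorithm

**Primal LP.** Fix the realized scores. Let $\mathrm{Reg}$ be the largest value of $\frac1L\sum_l\langle c_l^\top(y_l-x_l)\rangle$ over all reassignments $y$ that take values in $\operatorname{conv}\mathcal X$ and meet the constraints exactly. This is SOLP's normalized shortfall. The *layer-averaged error* is
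$$\overline{\mathrm{Err}}=[\mathrm{Reg}]_++\frac1L\sum_l\mathrm{Imb}_l+\frac1L\sum_P|P|\,|\mathrm{Exc}_P|.$$

To obtain a guarantee for each layer, charge compute at a price $\tau$ and put
$$V_l(\tau)=\max_{\Pi\langle y\rangle=0}\langle(c_l-\tau\mathbf 1)^\top y\rangle,\qquad \mathrm{Reg}_l(\tau)=V_l(\tau)-\langle(c_l-\tau\mathbf 1)^\top x_l\rangle.$$
The *worst-layer error* is
$$\mathrm{Err}=\max_{P\in\mathcal P}\ \max\Big\{\min_{|\tau|\le4}\max_{l\in P}\mathrm{Reg}_l(\tau),\ \ \max_{l\in P}\mathrm{Imb}_l,\ \ |\mathrm{Exc}_P|\Big\}.$$
Taking $\tau=0$ shows that $\mathrm{Err}\le2k$.

**Proposition 1.** *In every run, $\overline{\mathrm{Err}}\le7\,\mathrm{Err}$ and $\mathrm{Err}\le4L\,\overline{\mathrm{Err}}$.*

**Dual objective and price rules.** Define
$$\phi(s)=\max_{x\in\mathcal X}s^\top x,\qquad \psi_{\tau,\lambda}(c,x)=\phi(c-\tau\mathbf 1-\lambda)-(c-\tau\mathbf 1)^\top x.$$
LP duality gives
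$$\mathrm{Reg}_l(\tau)=\min_{\lambda\perp\mathbf 1}\langle\psi_{\tau,\lambda}(c_l,x_l)\rangle.\tag{1}$$

A *rule* is a distribution over price vectors $p\in\mathbb R^E$. It draws a fresh $p$ and selects a maximizer of $(c-p)^\top x$, with fixed tie-breaking. A *policy* $\pi$ has one rule per layer. Let $\mathbb E_\pi$ denote expectation over a fresh pass, and let $\mathrm{exc}_P(\pi)$ be the expected budget excess in that pass.

Put $\Lambda=\{\lambda\perp\mathbf 1:\|\lambda\|_\infty\le2\}$. Layer $l$ is *$\delta$-calibrated at $\tau$* under $\pi$ if
$$\|\Pi\,\mathbb E_\pi x_l\|_1\le\delta\quad\text{and}\quad\mathbb E_\pi\psi_{\tau,\lambda}(c_l,x_l)\le\delta\ \text{ for some }\lambda\in\Lambda.$$
This depends only on the rules of layers $1,\dots,l$.

**The algorithm.** Bisection on $\tau$ alone is insufficient, because two calibrated policies with almost equal prices can use very different amounts of compute. We keep one policy on each side of the budget and merge them one layer at a time.

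For an accuracy $\epsilon\in(0,1)$, set
$$m=\lceil128(E+3\log N)/\epsilon^2\rceil,\qquad \eta=\sqrt{E/(km)},\qquad r=\lceil\log_2(32L/\epsilon)\rceil.$$
The following routines run on live rounds. Layers that do not yet have a rule use zero prices.

- `Calibrate`$(l,\tau)$ holds earlier rules fixed and starts from $\lambda_1=0$. In rounds $i=1,\dots,m$, it routes layer $l$ at price $\tau\mathbf 1+\lambda_i$, obtains an assignment $x^{(i)}$, and sets $\lambda_{i+1}=\lambda_i+\eta\Pi x^{(i)}$. It returns the uniform distribution on the $m$ prices used.
- `Complete`$(\tau)$ takes rules for an initial segment of the current pool, empty by default. It calibrates the pool's remaining layers in order.
- `Compare`$(\pi)$ runs $\pi$ for $m$ rounds. If the pool's observed excess is nonnegative, $\pi$ replaces a stored policy $\pi^+$. Otherwise it replaces $\pi^-$.

**Algorithm 1 (Layerwise bisection).** Process the pools in order of depth. For a pool with $M$ layers:

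1. Set $\pi^+=$ `Complete`$(-4)$ and $\pi^-=$ `Complete`$(4)$.
2. Repeat $r$ times: run `Complete` at the midpoint of the two stored policies' compute prices, and `Compare` the result. Then fix $\tau$ at the compute price of $\pi^+$.
3. For $j=1,\dots,M$:
   - Let $A$ and $B$ be the $j$th rules of $\pi^-$ and $\pi^+$. Give these policies weights $0$ and $1$.
   - Repeat $r$ times: let $\theta$ be the midpoint of the stored weights. Take the common first $j-1$ rules, append $(1-\theta)A+\theta B$, and run `Complete`$(\tau)$. Give the result weight $\theta$ and `Compare` it.
   - Overwrite the $j$th rule of $\pi^-$ with that of $\pi^+$.
4. The two policies now coincide. Freeze their rules for all remaining rounds.

## 5 Theoretical Guarantees

Below, $C$ and $c_0$ denote positive absolute constants.

**Contiguous pools are learnable.**

**Theorem 2.** *Let $\mathcal P$ be contiguous and $N\ge3$, and put $\epsilon=(ES\log^2N/N)^{1/3}$. If $\epsilon<1$, then on every network of Section 2, Algorithm 1 satisfies*
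$$\mathbb E\,\mathrm{Err}\le Ck\left(\frac{ES\log^2N}{N}\right)^{1/3}.$$
*If $\epsilon\ge1$, every router satisfies this bound.*

**The powers of depth and horizon are optimal.** The lower bounds use $E=2$, $k_{\min}=1$ and one token per round. In the *top-1 setting*, $k_{\rm tar}=k_{\max}=1$. In the *variable setting*, $k_{\rm tar}=3/2$ and $k_{\max}=2$.

**Theorem 3.** *Let $N\ge C$ and $C\log^2N\le L\le N^{1/5}$.*

*(a) In the top-1 setting with per-layer budgets, every router has a network on which*
$$\mathbb E\,\mathrm{Err}\ge c_0\big(L/(N\log^2N)\big)^{1/3}.$$

*(b) In the variable setting with one global budget, every router has a network on which*
$$\mathbb E\,\mathrm{Err}\ge c_0\big(L^2/(N\log^2N)\big)^{1/3}.$$

**Two pools can be exponentially harder than one.**

**Theorem 4.** *Consider the variable setting with $N\ge C$ and two pools, where $1\in P_1$ and $2\in P_2$. Suppose each pool has at least three quarters of its layers beyond layer $C\log N$. Then every router has a network on which $\mathbb E\,\mathrm{Err}\ge c_0/\log N$.*

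Once $L$ is a large enough multiple of $\log N$, this applies to the odd and even layers. It also applies to $P_1=\{1,L-2,L-1,L\}$ and its complement. In each lower bound, the difficulty lies in finding good prices, since they always exist.

**Proposition 5.** *For every network and every partition, some fixed policy has $\mathbb E\,\mathrm{Err}\le Ck\sqrt{(E+\log L)/N}$.*

The exponents of $N$ persist for the layer-averaged error.

**Corollary 6.** *In either setting of Theorem 3, no router guarantees $\mathbb E\,\overline{\mathrm{Err}}\le\mathrm{poly}(L)N^{-\alpha}$ for a fixed $\alpha>1/3$. In the variable setting with odd and even pools, none does so for any fixed $\alpha>0$.*

*Proof.* Take $L=\Theta(\log^2N)$ in Theorem 3 or $L=\Theta(\log N)$ in Theorem 4, and apply Proposition 1. ∎

**Discussion of the guarantees.** Calibrating one layer to accuracy $\epsilon$ takes about $\epsilon^{-2}$ passes. Theorem 3 shows that, up to logarithms, this work may have to be done sequentially across depth, and that a global budget may force $L$ repetitions of the whole sequence. Balancing $S\epsilon^{-2}/N$ against $\epsilon$ gives the cube root. This is consistent with SOLP's square-root bound, whose stationarity hypothesis fails in our networks.

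## 6 Conclusion

Once scores depend on earlier routing, the arrangement of budgets determines how hard prices are to learn. In the ranges above, the number of passes needed scales linearly with depth for per-layer budgets and quadratically for a global budget, up to logarithms. For two interleaved budgets it can be exponential.

The lower bounds use designed score maps and large constants. They do not show that trained networks are hard, and they do not cover routers that inspect the weights. The matching powers of $L$ are proved for $\mathrm{Err}$ and remain open for $\overline{\mathrm{Err}}$. Our model excludes weight updates and feedback through generated tokens, and its benchmark is affinity rather than language-model loss.

**Reproducibility statement.** All proofs are in the text or the appendices. There are no experiments.

## References

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

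Anonymous. Stochastic online linear programming for resource-aware expert routing. ICLR 2027 submission, 2026.

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

R. Chai. Regret bounds for competitive resource allocation with endogenous costs. arXiv:2603.18999, 2026.

Z. Chen. Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577, 2026.

C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

N. Devanur and T. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.

D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl. Reaching approximate agreement in the presence of faults. *Journal of the ACM*, 1986.

X. Y. Han and Y. Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.

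M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

D. Lee, W. Overman, and D. Lee. Online resource allocation in episodic Markov decision processes. arXiv:2305.10744, 2023.

C. Mouzouni. Three phases of expert routing: How load balance evolves during mixture-of-experts training. arXiv:2604.04230, 2026.

P. Neitemeier, J. Li, A. Serra, P. Scholl, and S. Maskey. Exact quantile balancing and load-error injection for mixture-of-experts. arXiv:2609.28053, 2026.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

H. Sun, Y. Liu, Y. Wu, and L. Sun. Expert threshold routing for autoregressive language modeling with dynamic computation allocation and load balancing. arXiv:2603.11535, 2026.

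L. Wang, H. Gao, C. Zhao, X. Sun, and D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

B. Yardim, A. Goldman, and N. He. When is mean-field reinforcement learning tractable and relevant? arXiv:2402.05757, 2024.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Duality and the Upper Bounds

Swapping two experts shows that
$$s_e<s_f\ \Longrightarrow\ x_e\le x_f\ \text{ for every maximizer of }s^\top x\text{ over }\mathcal X.\tag{2}$$
For $s=c-\tau\mathbf 1-\lambda$, the hypothesis holds whenever $\lambda_e-\lambda_f>1$.

**Proof of Proposition 1.** Take a minimizer in (1) of least Euclidean norm. If $\lambda_e-\lambda_f>1$, move these two coordinates slightly toward each other. By (2), the objective does not increase, while the norm decreases. So all coordinate differences are at most $1$, and $\|\lambda\|_\infty\le1$. Since $\psi_{\tau,\lambda}(c,x)\ge-\lambda^\top x$, we get $\mathrm{Reg}_l(\tau)\ge-\mathrm{Imb}_l$.

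For $\|\lambda\|_\infty\le1$, selecting $k_{\min}$ experts is optimal if $\tau\ge2$, and selecting $k_{\max}$ is optimal if $\tau\le-1$. Thus $V_l(\tau)+\tau k_{\rm tar}$ is nondecreasing on $[2,\infty)$ and nonincreasing on $(-\infty,-1]$. Dualizing the budgets therefore gives
$$L\,\mathrm{Reg}=\sum_P\min_{|\tau|\le4}\Big(\sum_{l\in P}\mathrm{Reg}_l(\tau)-\tau|P|\,\mathrm{Exc}_P\Big).$$
Hence $\mathrm{Reg}\le5\,\mathrm{Err}$, which proves the first inequality. At the minimizing prices, the nonnegative numbers $\mathrm{Reg}_l+\mathrm{Imb}_l$ sum to at most $4L\,\overline{\mathrm{Err}}$. Each $\mathrm{Imb}_l$ and $|\mathrm{Exc}_P|$ is at most $L\,\overline{\mathrm{Err}}$. This proves the second. ∎

**Lemma 7 (Stability).** *Let all compute prices lie in $[-4,4]$.*

1. *With earlier rules fixed, a mixture of two rules that are $\delta$-calibrated at $\tau$ is $\delta$-calibrated at $\tau$.*
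2. *A layer that is $\delta$-calibrated at $\tau$ is $(\delta+k|\tau-\tau'|)$-calibrated at $\tau'$.*
3. *Changing one rule by $t$ in total variation increases each layer's calibration error by at most $24kt$ and changes each expected excess by at most $kt$.*

*Proof.* In the first claim the law of $c_l$ is fixed. So $\mathbb Ex_l$ is linear in the rule, and $\mathbb E\psi$ is a convex function of $\lambda$ minus a linear function of the rule. Mix the two witnesses $\lambda$ with the same weights.

For the second, the two terms of $\psi$ have slopes in $[-k,0]$ and $[0,k]$ as functions of $\tau$.

For the third, couple the two passes so that they agree at all layers with probability $1-t$. Then use $|\psi|\le12k$, $\|\Pi x\|_1\le2k$ and $0\le\mathbf 1^\top x\le k$. ∎

**Lemma 8 (One layer).** *The iterates of `Calibrate`$(l,\tau)$ lie in $\Lambda$. With probability at least $1-N^{-3}$, its output is $k\epsilon$-calibrated at $\tau$.*

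*Proof.* A coordinate difference grows by at most $\eta\le1$ per step. By (2), it does not grow once it exceeds $1$. All differences therefore stay at most $2$, so $\lambda_i\in\Lambda$. Consequently
$$\Big\|\frac1m\sum_i\Pi x^{(i)}\Big\|_1=\frac{\|\lambda_{m+1}\|_1}{\eta m}\le2\sqrt{Ek/m}\le k\epsilon/2.$$
Expanding $\|\lambda_{m+1}\|_2^2\ge0$ gives $-\frac1m\sum_i\lambda_i^\top x^{(i)}\le\eta k/2\le k\epsilon/2$.

Let $\mu_i$ be the conditional mean of $x^{(i)}$ given the past, and let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_m$. The scores are i.i.d. because earlier rules are fixed. By convexity of $\phi$, the returned rule satisfies
$$\mathbb Ex_l=\frac1m\sum_i\mu_i,\qquad \mathbb E\psi_{\tau,\bar\lambda}\le-\frac1m\sum_i\lambda_i^\top\mu_i.$$
Apply Azuma's inequality to $\sum_i\lambda_i^\top(x^{(i)}-\mu_i)$ and to $\sum_iu^\top\Pi(\mu_i-x^{(i)})$ for each $u\in\{\pm1\}^E$. All increments have magnitude at most $4k$. The probability that any of these sums exceeds $mk\epsilon/2$ is at most $(2^E+1)e^{-m\epsilon^2/128}\le N^{-3}$. ∎

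**Lemma 9 (Freezing).** *Suppose that under $\pi$, each pool has $|\mathrm{exc}_P|\le\delta$ and all its layers are $\delta$-calibrated at one price in $[-4,4]$. If $\pi$ is used after round $n_0$, then, conditionally on the first $n_0$ rounds,*
$$\mathbb E\,\mathrm{Err}\le\delta+12kn_0/N+Ck\sqrt{(E+\log L)/N}.$$

*Proof.* By (1), $\mathrm{Err}$ is at most the maximum of the averages $\langle\psi\rangle$ at the witnesses, $\langle u^\top\Pi x_l\rangle$ for $u\in\{\pm1\}^E$, and $\pm\mathrm{Exc}_P$. There are at most $L(2^E+3)$ of them. Their terms have magnitude at most $12k$, and after round $n_0$ they are i.i.d. with mean at most $\delta$. Hoeffding's maximal inequality gives the claim. ∎

**Proof of Theorem 2.** A pool of size $M$ uses at most $(2+r(M+1))(M+1)m\le8rmM^2$ rounds. Since $\epsilon<1$, we have $L\le N$ and $r=O(\log N)$. The total is
$$n_0\le8rmS=O(ES\log^2N/\epsilon^2)=O(\epsilon N).$$
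If $n_0>N$, then $\epsilon=\Omega(1)$ and $\mathrm{Err}\le2k$ suffices. Otherwise, by Lemma 8 and Hoeffding's inequality, with probability at least $1-N^{-2}$ every calibration succeeds and every comparison estimates the excess within $k\epsilon$. Assume this event.

Fix a pool and put $\delta_j=k\epsilon+(8+24j)k2^{-r}$. We claim that after $j$ iterations of Step 3:

- $\pi^+$ and $\pi^-$ share their first $j$ rules in the pool;
- under both policies, all the pool's layers are $\delta_j$-calibrated at $\tau$;
- $\mathrm{exc}_P(\pi^+)\ge-\delta_j$ and $\mathrm{exc}_P(\pi^-)\le\delta_j$.

Since $\lambda\in\Lambda$, price $-4$ always selects $k_{\max}$ experts and price $4$ always selects $k_{\min}$. So Step 1 brackets the budget, and `Compare` preserves the bracket within $k\epsilon$. After Step 2 the two compute prices differ by $8\cdot2^{-r}$. Lemma 7(2) gives the claim for $j=0$.

Consider a candidate in iteration $j$. Its first $j-1$ layers are unchanged. Its $j$th layer is $\delta_{j-1}$-calibrated by Lemma 7(1), and its later layers are $k\epsilon$-calibrated. Each comparison thus preserves the claim for $j-1$. After $r$ comparisons, the two $j$th rules are within $2^{-r}$ in total variation. Lemma 7(3) shows that the overwrite establishes the claim for $j$.

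At the end, $\pi^+=\pi^-$ and $\delta_M\le2k\epsilon$. By contiguity, later pools cannot affect this one. Apply Lemma 9, and use $\mathrm{Err}\le2k$ on the failure event. ∎

**Proof of Proposition 5.** Given $\tau_P\in[-4,4]$ and $\lambda_l\in\Lambda$, let layer $l\in P$ use price $\tau_P\mathbf 1+\lambda_l+\zeta$. Here $\zeta$ is uniform on $[-\delta,\delta]^E$ and $\delta=1/(4N)$. These rules vary continuously in total variation, so $\mu_l=\mathbb Ex_l$ and $\mathrm{exc}_P$ are continuous. By Brouwer's theorem, the map
$$\tau_P\mapsto\mathrm{Proj}_{[-4,4]}(\tau_P+\mathrm{exc}_P),\qquad\lambda_l\mapsto\mathrm{Proj}_\Lambda(\lambda_l+\Pi\mu_l)$$
has a fixed point.

There, positive excess would force $\tau_P=4$ and hence $k_{\min}$ experts everywhere in $P$, a contradiction. Negative excess is excluded in the same way.

Each $\lambda_l$ maximizes $\lambda^\top\mu_l$ over $\Lambda$. Let $e$ be a most loaded expert. If $\lambda_{l,e}=2$, another expert has negative price and, by (2), is also most loaded. So we may choose $e$ with $\lambda_{l,e}<2$. Likewise some least loaded expert $f$ has $\lambda_{l,f}>-2$. If their loads differed, raising $\lambda_{l,e}$ and lowering $\lambda_{l,f}$ would contradict maximality. Thus $\Pi\mu_l=0$.

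Finally, $\mathbb E\psi_{\tau_P,\lambda_l}\le2k\delta-\lambda_l^\top\mu_l=2k\delta$. Apply Lemma 9 with $n_0=0$. ∎

## B Computing with Balance Constraints

We fix a router and draw a network at random. A lower bound on the average error then holds for some fixed network. The input $\xi$ is an array of independent uniform variables, which supplies the fresh randomness used below. All $o(1)$ terms are uniform over routers as $N\to\infty$.

Encode an assignment by its *action* $a=x_1-x_2$, so that $a=0$ means both experts. Scores have the form $\frac18(\mu+d,\mu-d)$, with *level* $\mu$ and *tilt* $d$. There are three kinds of layer:

- a *logic* layer has level $1$ and tilt in $\{-1,0,1\}$;
- a *dial* has level $5$ and tilt $0$;
- a *meter* has level $3$ or $7$, depending on the round, and tilt $0$.

Top-1 networks use only logic layers. In the variable setting, at least three quarters of every pool will be meters.

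Each network contains $\Gamma$ comparators, built from at most $N$ amplifiers; both are defined below. We use a tolerance $\rho$ with
$$N^{-2/5}\le\rho\le10^{-3}/(\Gamma+1).\tag{3}$$

**Lemma 10 (Small error forces thresholds).** *Suppose $\mathrm{Err}\le\rho/9$.*

1. *Each pool has a number $t$ with the following property. At each of its dials and meters, all but a $\rho$ fraction of rounds take two experts if $\mu\ge t+1$, and one if $\mu\le t-1$.*
2. *Each logic layer has $|\langle a\rangle|\le\rho$. It also has a threshold $\theta\in\{-1,0,1\}$ such that all but a $\rho$ fraction of rounds are* obedient*: they have $a\ne0$, with $a=1$ if $d>\theta$ and $a=-1$ if $d<\theta$.*

*Proof.* Note that $\mathrm{Imb}_l=|\langle a\rangle|$. Let $\tau=t/8$ attain the minimum in $\mathrm{Err}$, and write $\lambda=(\nu,-\nu)/8$. Multiply the price-adjusted values by $8$ and subtract $\mu-t$. Actions $\pm1$ then have values $\pm(d-\nu)$, and action $0$, when allowed, has value $\mu-t$.

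A minimizer in (1) can be chosen with $|\nu|\le1$, and with $\nu=0$ at dials and meters. Call the best value minus the chosen value the *slack*. Its average is $8\,\mathrm{Reg}_l(\tau)+\nu\langle a\rangle\le\rho$. So at most a $\rho$ fraction of rounds have slack at least $1$. This proves the first claim.

In the variable setting, $t\le2$ would give $\mathrm{Exc}_P\ge\frac34(1-\rho)-\frac12>\rho$, because meters have level at least $3$. Hence $t>2$, and action $0$ has slack at least $1$ at logic layers. In either setting, let $\theta$ be an integer nearest to $\nu$. If $d\ne\theta$, the wrong sign has slack at least $2|d-\nu|\ge1$. ∎

**Amplifiers.** Suppose each round has computed a value $y\in[-1,1]$. An *amplifier* draws a fresh uniform $I\in\{1,2,3\}$ and an independent *vote* $v\in\{\pm1\}$ with mean $y$. It occupies three logic layers. At the $i$th, the tilt is $0$ if $I=i$ and $-v$ otherwise. Its output $z$ is $+1$ if the action at the $I$th layer is $+1$, and $-1$ otherwise.

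By Azuma's inequality and (3), with probability $1-o(1)$ all amplifiers and all $i$ satisfy
$$\big|\langle\mathbb 1[I=i]\rangle-\tfrac13\big|\le\rho,\qquad\big|\langle v\,\mathbb 1[I\ne i]\rangle-\tfrac23\langle y\rangle\big|\le\rho.\tag{4}$$
Call a run *good* if (4) holds and $\mathrm{Err}\le\rho/9$.

A *comparator with margin* $\alpha\le1$ is a chain of $\lceil\log_2(2/\alpha)\rceil$ amplifiers, each taking the previous output as input.

**Lemma 11 (Comparator).** *Let $\rho\le\alpha/30$ and $\sigma\in\{\pm1\}$. In a good run with $\sigma\langle y\rangle\ge\alpha$, the comparator outputs $\sigma$ in all but an $8\rho$ fraction of rounds.*

*Proof.* Consider one amplifier. Let $a_i$ be the action at its $i$th layer, and put $A_i=\langle a_i\mathbb 1[I=i]\rangle$.

If that layer has $\theta=-1$, obedient rounds with $I=i$ choose $+1$, so $A_i\ge\frac13-3\rho$. If $\theta\ge0$, obedient rounds with $I\ne i$ have $a_i\le-v$. Then $\langle a_i\mathbb 1[I\ne i]\rangle\le-\frac23\langle y\rangle+3\rho$, and balance gives $A_i\ge\frac23\langle y\rangle-4\rho$.

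Since $|\langle z\rangle-\sum_iA_i|\le3\rho$, we obtain the case $\sigma=1$ of
$$\sigma\langle z\rangle\ge\min\{1,2\sigma\langle y\rangle\}-15\rho.$$
The case $\sigma=-1$ is symmetric. As $15\rho\le\alpha/2$, induction shows that after $j$ amplifiers the signed mean is at least $\min\{1-15\rho,\ 15\rho+2^{j-1}\alpha\}$. At the end it is at least $1-15\rho$. ∎

**Digitizers.** A *digitizer* with $D$ stages turns the action at a dial into a *position* $q\in\{0,\dots,2^D\}$. It starts with $q=1$ if the dial took two experts, and $q=0$ otherwise.

Stage $j$ runs three comparators of margin $1/8$, on the inputs $\mathbb 1[q\equiv i\bmod3]-\frac14$ for $i\in\mathbb Z_3$. Let $\beta_i\in\{0,1\}$ indicate output $+1$. The stage sets
$$q\leftarrow2q+\beta_{q+1}-\beta_{q-1},$$
clipped to $[0,2^j]$.

With one or two digitizers, write $q$ for the vector of positions. A *cell* is a product of sets $\{u,u+1\}\subseteq\{0,\dots,2^D\}$.

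**Lemma 12 (Agreement).** *In a good run, some cell contains the positions of at least 99% of rounds. If a dial takes one expert in all but a $\rho$ fraction of rounds, its coordinate is $0$ in at least 99% of rounds. If it takes two in all but a $\rho$ fraction, its coordinate is $2^D$ in at least 99% of rounds.*

*Proof.* Suppose that before a stage, at least 99% of rounds hold $u$ or $u+1$. The third residue class has mass at most $1/8$, and one of $u,u+1$ has mass at least $3/8$. By Lemma 11, outside a further $16\rho$ fraction of rounds, the third class has $\beta=0$ and that heavy class has $\beta=1$.

If $u$ is heavy, then $u$ moves to $2u$ or $2u+1$, and $u+1$ moves to $2u+1$. If $u+1$ is heavy, then $u$ moves to $2u+1$, and $u+1$ moves to $2u+1$ or $2u+2$. In both cases two adjacent values remain.

If at least 99% of rounds hold the single value $u$, both other classes have $\beta=0$ outside a $16\rho$ fraction, and $u$ moves to $2u$.

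By (3), the exceptions in each claim total at most $\rho+16\rho\Gamma/3<1\%$, which closes the inductions. ∎

**Lemma 13 (Budgets force sign changes).** *Give each pool $P_i$ a dial and a digitizer with output $q_i$. Let $g_i(q)\in\{\pm1\}$ equal $-1$ when $q_i=0$ and $+1$ when $q_i=2^D$. Consider a good run in which, for at least 98% of rounds, all meters of each $P_i$ have level $5+2g_i(q)$. Then every $g_i$ takes both signs on the cell $Q$ of Lemma 12.*

*Proof.* Suppose $g_i=1$ throughout $Q$, and let $t$ be the number that Lemma 10 gives for $P_i$. If $t\le6$, each meter takes two experts in at least 96% of rounds. Then $\mathrm{Exc}_{P_i}\ge0.22$, which is impossible.

So $t>6$, and the dial takes one expert outside a $\rho$ fraction of rounds. By Lemma 12, $Q$ contains a point with $q_i=0$. There $g_i=-1$, a contradiction.

If $g_i=-1$ throughout $Q$, the same argument gives $t<4$, and then a point of $Q$ with $q_i=2^D$. ∎

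**Locks.** Put $\ell=\lceil\log_2N\rceil$ and $b=16\ell$. Fix an integer $1\le R\le N$ and a bias $\epsilon\in[N^{-1/3},1/10]$. From now on let $m=\lfloor1/(4\epsilon^2)\rfloor$, so that $1/(5\epsilon^2)\le m\le N$.

A round enters a *lock module* with an *address*, which it is said to *visit*. Each address has an independent uniform key $\sigma\in\{\pm1\}^{Rb}$, fixed as part of the network. For $j=1,\dots,Rb$, the module computes $w_j$ by a comparator of margin $\epsilon/2$ with input
$$y_j=\epsilon\,\sigma_j\,\mathbb 1[w_{<j}=\sigma_{<j}].$$
The round *opens* the address if $w=\sigma$. Later layers use the key only through this event. A network has at most two modules, with disjoint address sets.

**Lemma 14 (Locks must open, but open slowly).**

1. *Let $\rho\le\epsilon/60$. In a good run where at least 99% of rounds visit one address, at least 98% open it.*
2. *With probability $1-o(1)$, no address is opened during its first $Rm$ visits.*

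*Proof.* For the first claim, suppose at least a $0.99-8\rho(j-1)\ge0.98$ fraction of rounds visit the address and match its first $j-1$ bits. Since $|y_j|\le\epsilon$ in all rounds, $\sigma_j\langle y_j\rangle\ge\epsilon/2$. Lemma 11 advances the induction.

For the second, assign keys from an i.i.d. list as addresses are first visited. Fix one of the at most $2N$ list entries, and condition on all other hidden data of the network. Divide its key into $R$ blocks of $b$ bits, and its visits into epochs of $m$ visits. Let $F_i$ be the event that a visit in the first $i$ epochs matches the first $i$ blocks, with $F_0=\varnothing$.

Outside $F_{i-1}$, observations before epoch $i$ involve no key bits beyond block $i-1$. Condition on those observations and on the first $i-1$ blocks. Block $i$ is still uniform.

Compare epoch $i$ with a null experiment in which this address has $y_j=0$ for all $j>(i-1)b$ and is never reported open. In the null experiment the observations are independent of block $i$. So a visit matches it with probability at most $m2^{-b}$.

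Stop both experiments as soon as a visit matches the first $i$ blocks, or when the epoch ends. Until then they differ only in at most $mb$ votes. Each contributes a likelihood factor $1+y_jv$, whose conditional second moment under the null is at most $1+\epsilon^2$. By Cauchy–Schwarz,
$$\Pr(F_i\setminus F_{i-1})\le\big(m2^{-b}(1+\epsilon^2)^{mb}\big)^{1/2}\le\big(N2^{-b}e^{b/4}\big)^{1/2}\le N^{-7/2}.$$
Opening within $Rm$ visits implies $F_R$. A union bound over at most $2NR$ pairs of a key and an epoch finishes the proof. ∎

**Sensors.** Suppose earlier layers classify each round as *on target* or not. A *sensor* is a logic layer with tilt $s$ on target and $0$ otherwise. The sign $s\in\{\pm1\}$ is uniform, fixed as part of the network, and used nowhere else.

**Lemma 15 (Searching is costly).** *Suppose at least 98% of rounds are on target in every good run. Suppose also that, with probability $1-o(1)$, none of the first $n_0=\lceil3\rho N\rceil$ rounds is on target. Then $\mathbb E\,\mathrm{Err}\ge\rho/20$ for large $N$.*

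*Proof.* In a good run the sensor has $\theta=s$. Otherwise at least 97% of rounds would choose $s$, violating balance. So at most $\rho N$ off-target rounds have $a\ne-s$.

Fix all randomness except $s$. If the first $n_0$ rounds are off target, they are identical for both values of $s$. For one of those values, at least $n_0/2>\rho N$ of them have $a\ne-s$. The run therefore fails to be good with probability at least $\frac12-o(1)$. Since (4) fails with probability $o(1)$, we have $\Pr(\mathrm{Err}>\rho/9)\ge\frac12-o(1)$. ∎

## C Proofs of the Lower Bounds

For Theorem 3, put
$$R=\lfloor L/(1000\ell^2)\rfloor,\qquad D=2\lfloor L/1000\rfloor,\qquad\rho=\epsilon/1000.$$
Take $\epsilon=(R/N)^{1/3}$ in part (a) and $\epsilon=(RD/N)^{1/3}$ in part (b). The assumed range of $L$ gives $R\ge1$ and $N^{-1/3}\le\epsilon\le1/L$. As $\Gamma+1\le L$, condition (3) holds for large $N$. A lock module uses at most $3\ell Rb\le L/20$ layers, and a digitizer uses $36D$.

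**Proof of Theorem 3(a).** Use one lock module with a single address, followed by a sensor. Fill the remaining depth with logic layers of tilt $0$. A round is on target if it opens the lock.

We have $Rm\ge\epsilon N/5\ge n_0$, so Lemma 14 supplies both hypotheses of Lemma 15. Hence $\mathbb E\,\mathrm{Err}=\Omega(\epsilon)$, which is the stated bound. ∎

**Proof of Theorem 3(b).** Draw $q^*$ uniformly from $\{0,\dots,2^D-1\}$. Let $g(q)=1$ for $q>q^*$ and $g(q)=-1$ otherwise. The network has the following parts, in order:

- a dial and a digitizer, producing $q$;
- lock modules $i=0,1$, with addresses $(i,\lfloor(q+i)/2\rfloor)$;
- a sensor, with target $q\in\{q^*,q^*+1\}$;
- meters in all remaining layers, with level $5+2g(q)$ if the round opened either address, and level $3$ otherwise.

Fewer than $L/4$ layers precede the meters.

In a good run, 99% of positions lie in a cell $\{u,u+1\}$. These two positions share an address in one of the modules. By Lemma 14(1), 98% of rounds open it. Lemma 13 then forces $u=q^*$, which is the first hypothesis of Lemma 15.

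For the second, note that $RmD/8\ge\epsilon N/40\ge n_0$. On the event of Lemma 14(2), the first $n_0$ rounds open at most $2n_0/(Rm)\le D/4$ addresses. Each address serves at most two positions. So the meters reveal $g$ at no more than $D/2$ distinct positions.

Fix all randomness except $q^*$. Until an on-target position occurs, the run depends on $q^*$ only through these revealed signs. Truncate its decision tree at $n_0$ rounds and $D/2$ distinct revealed signs. The tree has at most $2^{D/2}$ branches, each containing at most $n_0$ positions. Each position is on target for at most two values of $q^*$. The probability of reaching the target within $n_0$ rounds is therefore at most
$$2n_02^{D/2}2^{-D}+o(1)=o(1),$$
since $D=\Omega(\log^2N)$. Lemma 15 gives $\mathbb E\,\mathrm{Err}=\Omega(\epsilon)$. ∎

**Proof of Theorem 4.** Now take $D=4\ell+2$ and $K=N^4+1<2^D$. Layers $1$ and $2$ are dials. The next $72D$ layers are their digitizers, producing $q=(q_1,q_2)$. Every later layer of $P_i$ is a meter of level $5+2g_i(q)$, with $g_i$ defined below. By hypothesis, meters make up at least three quarters of each pool. Set $\rho=10^{-3}/(6D+1)$, which satisfies (3).

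Let $\gamma$ be a simple random walk with $\gamma(0)=0$. Write $|q|=q_1+q_2$ and $h(q)=q_2-q_1-\gamma(|q|)$. Define
$$\begin{aligned}g_1(q)=-1&\iff q_1=0,\ \text{ or }\ |q|\le K\text{ and }-10\le h(q)\le30,\\ g_2(q)=-1&\iff q_2=0,\ \text{ or }\ |q|\le K\text{ and }-30\le h(q)\le10.\end{aligned}$$
These functions satisfy the boundary conditions of Lemma 13. A good run must therefore visit a cell $Q$ on which both change sign.

*Every such cell is at the far end of the path.* Within a cell, $h$ varies by at most $4$. Since $|\gamma(j)|\le j$, we have $h\ge0$ when $q_1=0$ and $h\le0$ when $q_2=0$. So $g_1=-1$ implies $h\ge-10$, and $g_2=-1$ implies $h\le10$. It follows that $|h|\le14$ on $Q$.

Suppose $|q|\le K$ throughout $Q$. Then a point of $Q$ with $g_1=1$ has $h<-10$, and a point with $g_2=1$ has $h>10$. This is impossible within one cell. Hence some point has $|q|>K$, and all points of $Q$ have $|q|\ge N^4$.

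*The router does not get there.* Call round $n$ *lucky* if its position has $|q|\ge nN^3$ and $|h(q)|\le30$. We have shown that every good run contains a lucky round.

Consider a modified run. Whenever round $n$ has $|q|\ge nN^3$, its meters use $g_i=-1$ if $q_i=0$ and $g_i=1$ otherwise. The real and modified runs agree until the first lucky position is produced.

In the modified run, the position in round $n$ depends on $\gamma$ only through its first $(n-1)N^3$ steps. If $|q|\ge nN^3$, then $\gamma(|q|)$ includes at least $N^3$ further independent steps. Their sum lies in any given interval of length $60$ with probability $O(N^{-3/2})$. A lucky round therefore occurs with probability $O(N^{-1/2})$.

Thus the run is good with probability $o(1)$, and
$$\mathbb E\,\mathrm{Err}\ge(1-o(1))\,\rho/9=\Omega(1/\log N).\qquad∎$$
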